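# Localizing Unknown Forced Inputs with the Group LASSO: An Exchange Argument

Claude

*Autonomous unpublished manuscript*

**Abstract—** Anguluri, Sankar, and Kosut gave conditions under which a group LASSO estimator finds the active inputs of a linear system with unknown initial state and, up to a delay, estimates them in the $\ell_\infty$ norm. We give a short, self-contained proof of their location recovery theorem. The main step shows that any candidate using inactive sources is strictly improved when their output is reassigned, by least squares, to the active sources and the initial state. No subgradients or dual certificates are needed. We obtain the original error bound under weaker incoherence, for a wider range of tuning parameters, and with higher probability. One clause of the original statement, that a positive delay produces infinitely many minimizers, is false. We give a counterexample and prove that, with the same high probability, the minimizer is unique for every delay.

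**Index Terms—** Group LASSO, mutual incoherence, source localization, delayed input estimation.

## I. Introduction

A faulty controller can drive oscillations across a power network, and the operator must find it from a few noisy sensors. Anguluri, Sankar, and Kosut [1] model this task as the recovery of a few active inputs of a linear system. They estimate the initial state $x_0$ and the input sequences $u_1,\dots,u_m$ by minimizing

$$
F=\frac1{2T}\Big\|y-Ox_0-\sum_{j=1}^mJ_ju_j\Big\|_2^2+\lambda_T\sum_{j=1}^m\|u_j\|_2, \tag{1}
$$

where $y\in\mathbb R^T$ holds the measurements, $O$ is the observability matrix, and $J_j$ is the impulse response matrix of source $j$.

Their main result [1, Theorem 4] says that, with high probability, no minimizer selects an inactive source or misses a sufficiently strong active one. Two features separate this problem from standard regression. The initial state is not penalized, and the active columns are linearly dependent whenever the system has a delay.

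*Paper Contributions*:

1. We prove all the recovery guarantees of [1, Theorem 4], using no result of [1]. False inclusions are excluded by comparing two values of $F$ (Lemma 5). The comparison starts from an arbitrary point, so it covers all minimizers at once and needs no rank assumption.
2. We correct part (a) of that theorem. Its uniqueness claim for zero delay is true, and we prove it. Its non-uniqueness claim for positive delay is false (Example 1), and Proposition 4 replaces it.

*Related Literature*: The proof in [1] follows Wainwright's primal-dual witness method [2]. Tropp's analysis of the penalized problem [3] also starts from a minimizer restricted to the true support. The shortest earlier argument we know for the penalized problem is that of van de Geer and Bühlmann [4, Lemma 6.2]. It treats the ordinary LASSO by block elimination in the Karush-Kuhn-Tucker (KKT) equations.

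The idea of applying the pseudoinverse of the active columns to a competing representation comes from Tropp's proof of exact recovery for basis pursuit [5]. Eldar, Kuppinger, and Bölcskei [6] extended it to blocks. Both arguments concern noiseless, equality-constrained programs with independent active columns. Lemma 5 adapts their idea to the noisy, penalized, rank-deficient problem (1).

On the systems side, the rank test for delayed invertibility is due to Sain and Massey [7]. Joint recovery of the state and delayed input is due to Ansari and Bernstein [8], and we reprove the part we need. For other work on sparse inputs, see [9] and the survey [10]. The convexity step that opens the proof of Proposition 4 is standard [11], [12].

*Mathematical Notation*: For a matrix $X$, we write $X^+$ for the pseudoinverse, $\|X\|_2$ for the spectral norm, and $\|X\|_\infty$ for the largest absolute row sum. An index set used as a subscript selects entries of a vector or columns of a matrix. The $i$th coordinate vector is $e_i$. Citations of [1] refer to its arXiv text.

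## II. Problem Setup and Preliminaries

### A. Measurement model

For $k=0,\dots,N$, let

$$
x[k+1]=Ax[k]+Bu^*[k],\qquad y[k]=Cx[k]+Du^*[k]+v[k].
$$

There are $n$ states, $m$ inputs, and $p$ outputs. The initial state $x_0^*$ is unknown, and the $v[k]$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors with $\sigma>0$. The model of [1] has $D=0$. We allow $D\neq0$ only so that zero delay can occur.

Put $T=p(N+1)$ and $u_j^*=(u_j^*[0],\dots,u_j^*[N])$. Stacking the outputs gives

$$
y=Ox_0^*+\sum_{j=1}^mJ_ju_j^*+v,\qquad v\sim\mathcal N(0,\sigma^2I_T).
$$

Here $O$ has block rows $C,CA,\dots,CA^N$. The matrix $J_j\in\mathbb R^{T\times(N+1)}$ is block lower triangular Toeplitz, with first column $(De_j,CBe_j,\dots,CA^{N-1}Be_j)$. The active set $S=\{j:u_j^*\ne0\}$ has size $m^*$, where $1\le m^*<m$.

### B. The estimator in active and inactive variables

Collect the state and the active inputs in $\beta=(x_0,u_S[0],\dots,u_S[N])$. Define a matrix $\Psi$ and a seminorm $\Omega$ by

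$$
\Psi\beta=Ox_0+\sum_{j\in S}J_ju_j,\qquad \Omega(\beta)=\sum_{j\in S}\|u_j\|_2 .
$$

Then $y=\Psi\beta^*+v$, and

$$
\Omega(\beta)\le\sqrt{m^*}\,\|\beta\|_2,\qquad \Omega(\beta)\le\|\beta\|_1. \tag{2}
$$

We write (1) as $F(\beta,u_{S^c})$. For $\lambda_T>0$ it is a continuous, coercive function of $(Ox_0,u_1,\dots,u_m)$, so minimizers exist. The support of a minimizer is $\widehat S=\{j:\widehat u_j\ne0\}$. Finally, $\Gamma=I-\Psi\Psi^+$ is the orthogonal projector onto the orthogonal complement of the range of $\Psi$.

## III. Delayed Estimation

Let $O_l$ and $J_{S,l}$ be the matrices that map $x_0$ and $(u_S[0],\dots,u_S[l])$, respectively, to the noiseless outputs at times $0,\dots,l$. Set $\operatorname{Rank}J_{S,-1}=0$. For integers $0\le d,\mu\le N$, consider the conditions

$$
\begin{aligned}
\operatorname{Rank}J_{S,d}-\operatorname{Rank}J_{S,d-1}&=m^*,\\
\operatorname{Rank}[\,O_\mu\ \ J_{S,\mu}\,]-\operatorname{Rank}J_{S,\mu}&=n.
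\end{aligned}\tag{3}
$$

The smallest such $d$ and $\mu$ are the delays $\eta_S$ and $\mu_S$ of [1, Section III].

Let $U$ index the $t_S=(N-d+1)m^*$ entries of $\beta$ that hold $u_S[0],\dots,u_S[N-d]$, and let $\Pi\beta=\beta_U$. Let $H$ consist of $U$ and the indices of $x_0$. Define

$$
M=I-\Psi_{H^c}\Psi_{H^c}^+,\qquad G=\Psi_H^{\mathsf T}M\Psi_H/T,
$$

with $M=I$ when $d=0$. The next result gives, for each entry in $H$, a linear filter that reads it from the output with small noise gain.

**Proposition 1 (Delayed recovery).** *Suppose that (3) holds and $\|G^+\|_2\le1/c_{\min}$, where $c_{\min}>0$. Then*

$$
\|\Psi\beta\|_2\ge\sqrt{Tc_{\min}}\,\|\beta_H\|_2\quad\text{for all }\beta. \tag{4}
$$

*Moreover, for $i\in H$, the vectors $g_i=(\Psi^{\mathsf T}\Psi)^+e_i$ and $q_i=\Psi g_i$ satisfy*

$$
\Psi^{\mathsf T}q_i=e_i,\qquad \|q_i\|_2\le1/\sqrt{Tc_{\min}}. \tag{5}
$$

*Proof.* See Appendix B.

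## IV. Location Recovery Consistency

**Assumption 2.** There are constants $C_0,c_{\min}>0$ and $\alpha\in[0,1)$ such that:

- **(A1)** *Normalization:* $\|J_j\|_2\le C_0\sqrt T$ for $j\in S^c$.
- **(A2)** *Identifiability:* (3) holds and $\|G^+\|_2\le1/c_{\min}$.
- **(A3)** *Incoherence:* $\|\Psi^+J_j\|_2\le\alpha/\sqrt{m^*}$ for $j\in S^c$.

The normalization assumption of [1] implies (A1). Its incoherence assumption bounds the norm of $J_j^{\mathsf T}\Psi(\Psi^{\mathsf T}\Psi)^+=(\Psi^+J_j)^{\mathsf T}$ by $\alpha/m^*$, and so implies (A3).

Condition (3) is the setting of [1, Section III]. It is not repeated in [1, Theorem 4], but the proof there uses it through [1, Proposition 1], and Example 2 shows that it cannot be dropped. We use it only to show that $G$ is nonsingular, which may be assumed instead.

**Theorem 3 (Location recovery).** *Let (A1)–(A3) hold, let $\delta>0$, and put $L=(N+1)\log5+\log(m-m^*)$. Choose*

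$$
\lambda_T\ge\frac{\sqrt8\,C_0\sigma}{1-\alpha}\left\{\sqrt{\frac LT}+\frac\delta2\right\}, \tag{6}
$$

*and define*

$$
\tau=\frac{\sigma}{\sqrt{c_{\min}}}\left\{\sqrt{\frac{2\log t_S}{T}}+\delta\right\},\qquad
\beta_{\min}=\tau+\lambda_T\left\|\Pi\left(\frac{\Psi^{\mathsf T}\Psi}{T}\right)^{+}\right\|_\infty .
$$

*On an event $\mathcal E$ of probability at least $1-3e^{-T\delta^2/2}$, every minimizer of (1) has the following properties.*

- **(a)** *(Uniqueness) If $d=0$, it is the only minimizer.*
- **(b)** *(No false inclusion) $\widehat S\subseteq S$. This part does not require (A2).*
- **(c)** *($\ell_\infty$ bound) $|\widehat u_j[k]-u_j^*[k]|<\beta_{\min}$ for all $j\in S$ and $0\le k\le N-d$.*
- **(d)** *(No false exclusion) If $\min_{j\in S}\max_{0\le k\le N-d}|u_j^*[k]|\ge\beta_{\min}$, then $\widehat S=S$.*

*Proof.* See Appendix B.

The tuning parameter in [1] is twice the right side of (6), with $m^*$ printed there as $m_0$. The formula for $\beta_{\min}$ is the same, and the probability stated there is $1-4e^{-T\delta^2/2}$. Theorem 3 therefore contains every assertion of [1, Theorem 4] except non-uniqueness for $d>0$.

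That assertion fails because moving along the kernel of $\Psi$ preserves the squared error but need not preserve the penalty. The correct statement follows. It is not used in the proof of Theorem 3.

**Proposition 4 (Uniqueness for every delay).** *Under the hypotheses of Theorem 3, for every $d\ge0$, the minimizer of (1) is unique almost surely on $\mathcal E$.*

*Proof.* See Appendix C.

### A. Comparison with earlier proofs

To prove part (b), the witness method of [1] takes four deterministic steps:

1. It characterizes minimizers by subgradients.
2. It solves a restricted problem and selects a subgradient for it.
3. It solves a block system for the inactive dual variables and bounds them.
4. It transfers the conclusion from the constructed minimizer to all others.

Lemma 5 replaces all four by expanding one square and applying the triangle inequality.

The argument of [4] avoids the witness, but it still uses the KKT equations, the inverse of the active Gram matrix, and positivity of a Schur complement. Here that inverse does not exist when $\eta_S>0$. The elimination in [4] can be read as differentiating the objective in the direction of our exchange. Taking the whole step removes the need for all three ingredients.

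For part (c), inequality (4) replaces the partitioned pseudoinverse identities that [1] takes from [8]. The only first-order argument in the proof of Theorem 3 is a one-variable limit in this part. The noise estimates use only the scalar Gaussian tail bound and one Gaussian integral.

## V. Examples

Both examples have $N=p=1$, $m=2$, $S=\{1\}$, $D=0$, $CBe_1=1$, and $Be_2=0$. Thus $d=1$ and $J_2=0$. The three displayed inequalities of [1, Assumption 3] hold with $\alpha=0$ and suitable positive constants.

**Example 1 (Delay does not imply non-uniqueness).** Take $n=1$, $A=1/2$, $B=[1\ \ 0]$, and $C=1$. Then (3) holds with $\mu=0$, and

$$
F=\tfrac14(y[0]-x_0)^2+\tfrac14\big(y[1]-\tfrac12x_0-u_1[0]\big)^2+\lambda_T\big(\|u_1\|_2+\|u_2\|_2\big).
$$

The variables $u_1[1]$ and $u_2$ occur only in the penalty, so they vanish at every minimizer. What remains is strictly convex in $(x_0,u_1[0])$. The minimizer is therefore unique for every $y$, contrary to the first clause of [1, Theorem 4(a)].

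**Example 2 (A bound on $G^+$ alone is insufficient).** Take

$$
A=\begin{bmatrix}1/2&1\\0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad C=[1\ \ 0].
$$

The second condition in (3) fails. Since $O$ is square and invertible, the only minimizer is $\widehat x_0=O^{-1}y$, $\widehat u=0$. Hence (c) and (d) fail whenever $|u_1^*[0]|>\beta_{\min}$.

## VI. Conclusions

Mutual incoherence says that the active sources and the initial state can reproduce the part of an inactive source's output that lies in their span, at no more than $\alpha$ times its penalty. If the saving exceeds what that source could gain by fitting noise, no minimizer uses it. This comparison and one linear filter per delayed input sample give the recovery guarantees of [1]. Delay limits which samples can be estimated, but under the same hypotheses it does not make the estimator non-unique.

## Appendix

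### A. The exchange inequality

**Lemma 5.** *Assume (A3). For any $(\beta,u_{S^c})$, put $w=\sum_{j\in S^c}J_ju_j$. Then*

$$
F(\beta+\Psi^+w,\,0)\le F(\beta,u_{S^c})-\sum_{j\in S^c}\Big[(1-\alpha)\lambda_T-\tfrac1T\|J_j^{\mathsf T}\Gamma v\|_2\Big]\|u_j\|_2. \tag{7}
$$

*Proof.* The new residual $r=y-\Psi(\beta+\Psi^+w)$ satisfies $\Gamma r=\Gamma v$, and the old residual is $r-\Gamma w$. Therefore

$$
\tfrac12\|r\|_2^2-\tfrac12\|r-\Gamma w\|_2^2
=w^{\mathsf T}\Gamma v-\tfrac12\|\Gamma w\|_2^2
\le\sum_{j\in S^c}\|J_j^{\mathsf T}\Gamma v\|_2\|u_j\|_2 .
$$

By (2) and (A3),

$$
\Omega(\beta+\Psi^+w)-\Omega(\beta)\le\sqrt{m^*}\,\|\Psi^+w\|_2\le\alpha\sum_{j\in S^c}\|u_j\|_2 .
$$

Multiply these bounds by $1/T$ and $\lambda_T$, respectively, and add them. Subtracting the removed penalty $\lambda_T\sum_{j\in S^c}\|u_j\|_2$ gives (7). ∎

### B. Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* The last $d$ block columns of $J_{S,d}$ consist of $J_{S,d-1}$ below a zero block row. So the first condition in (3) says that the first $m^*$ columns of $J_{S,d}$ are independent modulo the span of the others. The second condition says the same of the columns of $O_\mu$ in $[\,O_\mu\ \ J_{S,\mu}\,]$.

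Suppose $\Psi\beta=0$. The outputs at times $0,\dots,\mu$ give $x_0=0$. If the inputs before a time $k\le N-d$ vanish, the outputs at times $k,\dots,k+d$ equal $J_{S,d}(u_S[k],\dots,u_S[k+d])$, so $u_S[k]=0$. By induction, $\beta_H=0$.

Since $M\Psi_Hh=\Psi\,(h,-\Psi_{H^c}^+\Psi_Hh)$ for every $h$, it follows that $M\Psi_H$ is injective. Thus $G$ is positive definite, and $G\succeq c_{\min}I$. Now (4) follows from

$$
\|\Psi\beta\|_2^2\ge\|M\Psi\beta\|_2^2=T\beta_H^{\mathsf T}G\beta_H .
$$

For $i\in H$, (4) shows that $e_i\perp\ker\Psi$. So $e_i$ lies in the range of $\Psi^{\mathsf T}\Psi$, which gives $\Psi^{\mathsf T}q_i=e_i$. Applying (4) to $g_i$ gives $\|q_i\|_2^2=e_i^{\mathsf T}g_i\le\|q_i\|_2/\sqrt{Tc_{\min}}$. ∎

*Proof of Theorem 3.* Let $\mathcal E$ be the event on which

$$
\|J_j^{\mathsf T}\Gamma v\|_2<(1-\alpha)T\lambda_T\quad\text{for all }j\in S^c, \tag{8}
$$

$$
|q_i^{\mathsf T}v|<\tau\quad\text{for all }i\in U. \tag{9}
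$$

We prove the four parts on $\mathcal E$, and then bound its probability.

*Part (b).* By (8), every bracket in (7) is positive. So no point with $u_{S^c}\ne0$ minimizes $F$.

*Part (a).* If $d=0$, then $\beta_H=\beta$, and $\Psi$ is injective by (4). Hence $F(\cdot,0)$ is strictly convex, and (b) gives uniqueness.

*Part (c).* Let $(\widehat\beta,0)$ be a minimizer, let $r=y-\Psi\widehat\beta$, and fix $i\in U$. By (2), for every real $t$,

$$
0\le T\big[F(\widehat\beta+tg_i,0)-F(\widehat\beta,0)\big]
\le-t\,q_i^{\mathsf T}r+\tfrac{t^2}2\|q_i\|_2^2+|t|\,T\lambda_T\|g_i\|_1 .
$$

Dividing by $|t|$ and letting $t\to0$ from each side gives $|q_i^{\mathsf T}r|\le\lambda_T\|Tg_i\|_1$. Since $\Psi(\widehat\beta-\beta^*)=v-r$, (5) and (9) yield

$$
|\widehat\beta_i-\beta_i^*|=|q_i^{\mathsf T}(v-r)|<\tau+\lambda_T\|Tg_i\|_1\le\beta_{\min}.
$$

The last step holds because $Tg_i^{\mathsf T}$ is a row of $\Pi(\Psi^{\mathsf T}\Psi/T)^+$.

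*Part (d).* If $\widehat u_j=0$ for some $j\in S$, then (c) gives $\max_{k\le N-d}|u_j^*[k]|<\beta_{\min}$, contrary to the hypothesis. Together with (b), this gives $\widehat S=S$.

*Probability of (8).* Let $P_j$ be the orthogonal projector onto the range of $\Gamma J_j$, which has dimension at most $N+1$. By (A1),

$$
\|J_j^{\mathsf T}\Gamma v\|_2=\|J_j^{\mathsf T}\Gamma P_jv\|_2\le C_0\sqrt T\,\|P_jv\|_2 .
$$

A standard normal $z$ has $\mathbb Ee^{z^2/4}=\sqrt2$, so $\mathbb E\exp\big(\|P_jv\|_2^2/(4\sigma^2)\big)\le2^{(N+1)/2}$. By Markov's inequality, a union bound, and (6), condition (8) fails with probability at most

$$
(m-m^*)\,2^{(N+1)/2}\exp\Big(-\frac{(1-\alpha)^2T\lambda_T^2}{4C_0^2\sigma^2}\Big)
\le e^{L}e^{-2L-T\delta^2/2}\le e^{-T\delta^2/2}.
$$

Neither this estimate nor the proof of (b) uses (A2).

*Probability of (9).* By (5), each $q_i^{\mathsf T}v$ is centered normal with variance at most $\sigma^2/(Tc_{\min})$. Since $\mathbb P(|z|\ge s)\le2e^{-s^2/2}$ for $s\ge0$, condition (9) fails with probability at most

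$$
2t_S\exp\Big(-\frac{Tc_{\min}\tau^2}{2\sigma^2}\Big)\le2e^{-T\delta^2/2}.
$$

Thus $\mathbb P(\mathcal E)\ge1-3e^{-T\delta^2/2}$. ∎

### C. Proof of Proposition 4

Write $f_y(\beta)=F(\beta,0)$. By Theorem 3(b), and because $y$ has a density, it suffices to show that $f_y$ has a unique minimizer for Lebesgue-almost every $y$.

Suppose $\beta\neq\beta'$ both minimize $f_y$. Their midpoint cannot do better, so equality holds in the convexity inequality for each term of $f_y$. Hence

$$
\Psi\beta=\Psi\beta',\qquad \|u_j+u_j'\|_2=\|u_j\|_2+\|u_j'\|_2\quad(j\in S).
$$

By (4), $\beta_H=\beta_H'$, so the two minimizers differ in some input $u_j$. Swapping them if necessary, we have $u_j\ne0$ and $u_j'=su_j$ with $s\ne1$. Let $i\in U$ be the index of $u_j[0]$. Since $\beta_i=\beta_i'$, we get $\beta_i=0$.

Let $\rho_i(y)$ be the residual of a minimizer of $f_y$ over the hyperplane $\{b:b_i=0\}$. It is well defined by the same midpoint argument. It is also continuous in $y$. Indeed, the bound $f_y(b)\le f_y(0)$ and (4) keep minimizers bounded when $y$ is bounded, and limits of minimizers are minimizers.

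Our $\beta$ lies in this hyperplane, so its residual is $\rho_i(y)$. The only penalty term that changes along $\beta+te_i$ is $\lambda_T(\|u_j\|_2^2+t^2)^{1/2}$, which has derivative zero at $t=0$. Minimality of $\beta$ therefore places $y$ in the closed set

$$
Z_i=\{y:(\Psi e_i)^{\mathsf T}\rho_i(y)=0\}.
$$

It remains to show that $Z_i$ is null. On the hyperplane, $q_i^{\mathsf T}\Psi b=b_i=0$, so replacing $y$ by $y+tq_i$ changes $f_y$ there by a constant. Thus $\rho_i(y+tq_i)=\rho_i(y)+tq_i$, and (5) gives

$$
(\Psi e_i)^{\mathsf T}\rho_i(y+tq_i)=(\Psi e_i)^{\mathsf T}\rho_i(y)+t .
$$

Every line parallel to $q_i$ therefore meets $Z_i$ in exactly one point, and $Z_i$ is null by Fubini's theorem. Outside the finitely many sets $Z_i$, the minimizer is unique. ∎
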